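\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{A One-Lemma Proof of the Representer Theorem\\
for Featured Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representer theorems describe when a learning problem is solved by a finite
kernel expansion. For special featured reproducing kernel Banach spaces,
de la Higuera, Herrera and Velasco showed that an interpolating expansion has
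minimal norm exactly when it attains its norm on the span of the training
features.

We prove their theorem in full from one fact: a seminorm has a supporting linear
functional at every point. Applied to the vector of labels, this fact produces
the required coefficients. Applied once more, it verifies their norm bound. We
prove the fact directly from Zorn's lemma. The argument needs no compactness,
weak$^*$ topology, extension of a data functional, or linear independence of the
features.

We also show that, without the axiom of choice, the theorem implies the lemma, so
no strictly weaker principle can replace it. An example settles a minimality
question that those authors left open for a small neural network.
\end{abstract}

\section{Introduction}

In a reproducing kernel Hilbert space \cite{Aronszajn}, the interpolant of
smallest norm is a finite combination of kernel sections \cite{KW}, and a single
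orthogonal projection proves it. In a reproducing kernel Banach space (RKBS)
there is no such projection, and one needs a test for deciding whether a finite
expansion is optimal.

De la Higuera, Herrera and Velasco (2026) give such a test for special featured
RKBSs, a class that includes the spaces induced by neural networks of fixed
architecture. Their main result \cite[Theorem~5.1]{HHV} states that optimality is
equivalent to the existence of a vector $\alpha\in\R^m$, with one entry per
observation, satisfying one equation and one inequality. We call $\alpha$ a
\emph{certificate}. Their proof reduces to independent features, defines a data
functional on their span, identifies the minimizers with its Hahn--Banach
extensions, and takes a point at which this functional attains its norm.

In this work we start from the labels instead. The cost of interpolating a label
vector is a seminorm on a subspace of $\R^m$, and any functional supporting this
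seminorm at the given labels is already a certificate.
Table~\ref{tab:comparison} lists the steps that this saves.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabularx}{\textwidth}{p{2.5cm} X X X}
\toprule
\textbf{Aspect} & \textbf{Extension} \cite{HHV,Unser}
& \textbf{Best approximation} \cite{WX} & \textbf{This paper}\\
\midrule
Form of Hahn--Banach
& Extension from the span of the features
& Norming functional vanishing on a subspace, and the isometry into the bidual
& Support at one point, proved here\\
Further step to obtain $\alpha$
& Compactness or reflexivity in finite dimension
& Computation of an annihilator
& None\\
Independence of the features
& Assumed or arranged first & Assumed & Not used\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two shortest earlier arguments known to us, as
published, and of the present proof.}
\label{tab:comparison}
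\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item We derive the representer theorem of \cite{HHV} from one lemma, and we
prove that lemma. Complex scalars and vector outputs are covered as well.
\item We show that the theorem and the lemma are equivalent in
Zermelo--Fraenkel set theory without choice (ZF). For the supremum norms used
with neural networks, our proof requires no choice.
\item We solve the interpolation problem left undecided in
\cite[Section~8]{HHV}.
\end{enumerate}

The earlier proofs are already short, and the simplification consists in needing
fewer tools and reductions. It concerns the existence of a certificate. The
converse is the usual one-line estimate.

Section~\ref{sec:related} discusses earlier proofs. Sections~\ref{sec:setting}
and~\ref{sec:main} contain the whole argument. Section~\ref{sec:zf} shows that
the lemma is necessary, Section~\ref{sec:example} treats the example, and
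Section~\ref{sec:conc} concludes.

\section{Related Work}
\label{sec:related}

The duality behind the theorem goes back to the moment problems of Riesz, Helly
and Hahn. Luenberger (1969) \cite[Chapter~5]{Luenberger} presents it as an
alignment condition. Unser (2021) \cite[Theorem~2]{Unser}, following de Boor,
obtains it by extending a data functional, which is also the route of
\cite{HHV}.

A second line of work includes Micchelli and Pontil (2004) \cite{MP} and Wang and
Xu (2021) \cite{WX}. The latter view interpolation as best approximation from the
null space of the sampling operator, invoke the dual characterization of best
approximants, and compute the annihilator of that null space. They also give a
proof by Lagrange multipliers. Wang, Xu and Yan (2024) \cite[Appendix~B]{WXY} use
a quotient space to derive the dual problem. These are the works closest to ours,
since our seminorm is the quotient norm written in the coordinates of the labels.
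Working in those coordinates from the start removes the passage through best
approximation and annihilators.

Our tools are classical. Obtaining multipliers as subgradients of an optimal
value is a standard principle of convex duality \cite{Rockafellar}.
Lemma~\ref{lem:support} is the one-point case of the Hahn--Banach theorem, and we
prove it by the method of minimal sublinear functionals associated with K\"onig
and Simons \cite{Simons}. Remark~\ref{rem:finite} is a form of lexicographic
differentiation \cite{Nesterov}. The use of finitely additive measures in
Section~\ref{sec:zf} follows Luxemburg \cite{Luxemburg}, although we have not
found Proposition~\ref{prop:zf} itself in the literature.

\section{Featured RKBSs and Supporting Functionals}
\label{sec:setting}

This section recalls the setting of \cite{HHV} and proves the only lemma we need.
As in \cite[Section~5]{HHV}, scalars are real.

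\begin{definition}
Let $X$ and $X'$ be nonempty sets and let $W$ be a Banach space of functions on
$X'$. Let $k:X\times X'\to\R$ be such that the features $\Phi(x):=k(x,\cdot)$
belong to $W$ and span a dense subspace. The associated \textbf{featured RKBS} is
\[
B_\Phi:=\{f_\mu:\mu\in W^*\},\qquad f_\mu(x):=\mu(k(x,\cdot)),\qquad
\|f_\mu\|:=\|\mu\|.
\]
It is \textbf{special} if each evaluation $\delta_{x'}:w\mapsto w(x')$ is
continuous on $W$.
\end{definition}

By density, $f_\mu$ determines $\mu$, so the norm is well defined. In the special
case $f_{\delta_{x'}}(x)=k(x,x')$, and hence $k(\cdot,x')\in B_\Phi$. We say that
$f_\mu$ \textbf{attains its norm} at $w\in W$ if $\|w\|\le1$ and
$\mu(w)=\|\mu\|$.

\begin{lemma}[Supporting functional]
\label{lem:support}
Let $p$ be a seminorm on a real vector space $E$ and let $u\in E$. There is a
linear map $\ell:E\to\R$ that \textbf{supports} $p$ at $u$, meaning that
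$\ell\le p$ and $\ell(u)=p(u)$.
\end{lemma}

\begin{proof}
Call $q:E\to\R$ sublinear if it is subadditive and $q(tv)=tq(v)$ for $t\ge0$. For
such a $q$ and $a\in E$, put
\[
q_a(v):=\inf_{t\ge0}\,\bigl[q(v+ta)-tq(a)\bigr].
\]
Each bracket is at least $-q(-v)$, so $q_a$ is finite, and $q_a(0)=0$. Adding two
values of $t$ shows that $q_a$ is subadditive, and rescaling $t$ shows that it is
positively homogeneous. The values $t=0$ and $t=1$ give
\begin{equation}
\label{eq:lower}
q_a\le q,\qquad q_a(v)\le q(v+a)-q(a).
\end{equation}

Every sublinear $q\le p_u$ satisfies $q(v)\ge-q(-v)\ge-p(v)$. The pointwise
infimum of a nonempty chain of such maps is therefore finite, and it is sublinear
because any two members are comparable. By Zorn's lemma there is a minimal
sublinear $\ell\le p_u$. Minimality gives $\ell_a=\ell$ for every $a$, so
$\ell(v)+\ell(a)\le\ell(v+a)$ by \eqref{eq:lower}. Thus $\ell$ is additive, and
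hence linear. Finally, $\ell\le p$ and $-\ell(u)\le p_u(-u)\le-p(u)$.
\end{proof}

\section{The Representer Theorem in Special Featured RKBSs}
\label{sec:main}

We now apply the lemma to learning. Fix a dataset
$\{(x_i,y_i)\}_{i=1}^m\subseteq X\times\R$, and write $y:=(y_1,\dots,y_m)$ and
$\cL g:=(g(x_1),\dots,g(x_m))$. The \textbf{minimal-norm interpolation problem}
is
\begin{equation}
\label{eq:mni}
\operatorname*{arg\,min}\{\|g\|:g\in B_\Phi,\ \cL g=y\}.
\end{equation}
For $\alpha\in\R^m$ put $w_\alpha:=\sum_{i=1}^m\alpha_ik(x_i,\cdot)$. By the
definition of $f_\mu$,
\begin{equation}
\label{eq:pairing}
\mu(w_\alpha)=\alpha\cdot\cL f_\mu\qquad(\mu\in W^*).
\end{equation}

\begin{theorem}[{Representer theorem, \cite[Theorem~5.1]{HHV}}]
\label{thm:main}
Let $B_\Phi$ be a special featured RKBS. Given $x'_1,\dots,x'_n\in X'$ and
$\beta\in\R^n$, put $M:=(k(x_i,x'_j))_{ij}$ and
$f:=\sum_{j=1}^n\beta_jk(\cdot,x'_j)$. Then $f$ solves \eqref{eq:mni} if and only
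if there is $\alpha\in\R^m$ such that
\begin{equation}
\label{eq:certificate}
\|w_\alpha\|\le1,\qquad \alpha^{T}M\beta=\|f\|,\qquad M\beta=y.
\end{equation}
In that case $f$ attains its norm at $w_\alpha$. In particular, \eqref{eq:mni} is
solved by some finite kernel expansion exactly when \eqref{eq:certificate} holds
for some $x'_1,\dots,x'_n$, $\alpha$ and $\beta$.
\end{theorem}

\begin{proof}
Note that $\cL f=M\beta$. Suppose that $f$ solves \eqref{eq:mni}, so that
$M\beta=y$. Since $\cL$ is linear,
\[
p(z):=\inf\{\|g\|:g\in B_\Phi,\ \cL g=z\}
\]
is a seminorm on $\cL(B_\Phi)\subseteq\R^m$. By Lemma~\ref{lem:support}, let
$z\mapsto\alpha\cdot z$ support $p$ at $y$, and let $\mu$ support the norm of $W$
at $w_\alpha$, so that $\mu\in W^*$ and $\|\mu\|\le1$. Then
$\alpha^TM\beta=p(y)=\|f\|$, and
\[
\|w_\alpha\|=\mu(w_\alpha)=\alpha\cdot\cL f_\mu\le p(\cL f_\mu)\le\|f_\mu\|\le1 .
\]

Conversely, suppose that \eqref{eq:certificate} holds. Then $f$ interpolates, and
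by \eqref{eq:pairing} every interpolant $f_\nu$ satisfies
\[
\|f\|=\alpha\cdot y=\nu(w_\alpha)\le\|f_\nu\|.
\]
So $f$ is a solution, and the case $f_\nu=f$ shows that it attains its norm at
$w_\alpha$.
\end{proof}

\paragraph{Interpretation and implications.}
A certificate is a subgradient of the interpolation cost with respect to the
labels. It is built from the dataset alone, so one $\alpha$ serves for all
solutions. The form of $f$ entered only through $\cL f=M\beta$, so the same proof
characterizes every minimizer in any featured RKBS.

\begin{remark}[Complex scalars and vector outputs]
If $p$ is a complex seminorm and $\ell$ is given by Lemma~\ref{lem:support}, then
$\tilde\ell(v):=\ell(v)-i\ell(iv)$ is complex linear with real part $\ell$.
Multiplying $v$ by scalars of modulus one gives $|\tilde\ell|\le p$, and hence
$\tilde\ell(u)=p(u)$. The proof above then applies with
$\alpha\cdot z=\sum_i\alpha_iz_i$. For $d$ outputs, regard a function on $X$ as a
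scalar function on $X\times\{1,\dots,d\}$ and use $md$ observations.
\end{remark}

\section{Necessity of the Supporting Functional Lemma}
\label{sec:zf}

A special featured RKBS comes with the explicit functionals $\delta_{x'}$, and
one might hope to use them in place of Zorn's lemma. This section shows that this
is possible for supremum norms, but that the general theorem needs the full
strength of Lemma~\ref{lem:support}. Nothing here is used in the proof above.

\begin{remark}
\label{rem:finite}
If $E$ has a finite basis $e_1,\dots,e_d$, then Lemma~\ref{lem:support} holds in
ZF. Starting from $p_u$, apply $q\mapsto q_{e_j}$ for $j=1,\dots,d$ in turn, and
call the result $\ell$. By \eqref{eq:lower}, $\ell(e_j)+\ell(-e_j)\le0$ for every
$j$. Hence $\ell(v)\le\sum_jt_j\ell(e_j)$ for $v=\sum_jt_je_j$, and
$\ell(v)\ge-\ell(-v)$ gives equality. So $\ell$ is linear and $\ell\le p_u$,
which suffices as before.

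The construction of $\alpha$ in Theorem~\ref{thm:main} therefore needs no choice.
If $W$ carries the supremum norm, as for the networks of \cite{HHV}, neither does
the bound on $w_\alpha$, because
$|w_\alpha(x')|=|\alpha\cdot\cL k(\cdot,x')|\le\|k(\cdot,x')\|\le1$ for all $x'$.
\end{remark}

\begin{proposition}
\label{prop:zf}
In ZF, the case $m=n=1$ of Theorem~\ref{thm:main} implies
Lemma~\ref{lem:support}.
\end{proposition}

\begin{proof}
Let $E$, $p$ and $u$ be given. By Remark~\ref{rem:finite} we may assume that $E$
is not finite-dimensional. Let $I$ be the set of pairs $i=(E_i,\ell_i)$ in which
$E_i$ is a finite-dimensional subspace containing $u$ and $\ell_i$ supports
$p|_{E_i}$ at $u$. For finite $S\subseteq E$, put $I_S:=\{i:S\subseteq E_i\}$.
These sets are nonempty by Remark~\ref{rem:finite}, they satisfy
$I_S\cap I_T=I_{S\cup T}$, and no $i$ lies in all of them. Let $W$ be the space
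of bounded functions on $I$, with the complete norm
\[
\|w\|:=\sup_I|w|+\inf_S\,\sup_{I_S}|w|.
\]
The choices $X:=W$, $X':=I$ and $k(w,i):=w(i)$ define a special featured RKBS.

Take the single observation $x_1=\one_I$, $y_1=1$, and fix $i\in I$. The function
$f=k(\cdot,i)$ interpolates, and $\|f\|=1$ because $|w(i)|\le\|w\|$ and
$\|\one_{\{i\}}\|=1$. A certificate would have $\alpha=1$, which is impossible
since $\|\one_I\|=2$. By the theorem $f$ is not minimal, so some $\mu\in W^*$
satisfies $\mu(\one_I)=1$ and $\|\mu\|<1$.

For $A\subseteq I$ define
\[
\nu(A):=\sup\{\mu(w):|w|\le\one_A\}\in[0,2],\qquad
\lambda(A):=\inf_S\nu(A\cap I_S).
\]
Splitting $w$ over disjoint sets shows that $\nu$ is finitely additive. So is
$\lambda$, as the limit of a decreasing net of finitely additive measures.
Clearly $\lambda(I\setminus I_S)=0$. Since $\|\one_{I\setminus I_S}\|\le1$, we
have $\nu(I_S)\ge\mu(\one_{I_S})\ge1-\|\mu\|$ for all $S$, and so $\lambda(I)>0$.

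Set $\ell_i(v):=0$ for $v\notin E_i$, so that $|\ell_i(v)|\le p(v)$ always, and
define
\[
\ell(v):=\frac1{\lambda(I)}\int_I\ell_i(v)\,d\lambda(i).
\]
Here the integral of a bounded function $h$ is the limit of the integrals of the
simple functions $\lfloor Nh\rfloor/N$, which involves no choice. We have
$\ell\le p$ and $\ell(u)=p(u)$. The identity
$\ell_i(v+tv')=\ell_i(v)+t\ell_i(v')$ holds on $I_{\{v,v'\}}$, whose complement
is null. Hence $\ell$ is linear.
\end{proof}

Luxemburg and V\"ath \cite{LV} proved that the Hahn--Banach theorem holds as soon
as every nonzero Banach space has a nonzero bounded functional.
Lemma~\ref{lem:support} supplies such functionals. The theorem, the lemma and the
Hahn--Banach theorem are therefore equivalent over ZF.

\section{Illustrative Example: A Small ReLU Network}
\label{sec:example}

We apply the certificate to the network of \cite[Section~8]{HHV}. Write its
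parameters as $\theta=(a,b,c)\in(\R^3)^3$, let $\|\theta\|$ be the largest of the
three $\ell_1$ norms, and put $\sigma(t):=\max\{t,0\}$. The kernel is
\[
k(x,\theta)=\frac{c_1\sigma(a\cdot(x,1))+c_2\sigma(b\cdot(x,1))+c_3}
{\max\{1,\|\theta\|^3\}}\qquad(x\in\R^2),
\]
and $W$ has the supremum norm. The data are $x_1=(1,-1)$, $x_2=(-1,0)$,
$x_3=(0,1)$ and $y=(2,-3,\tfrac12)$. It is left open in \cite{HHV} whether the
interpolant
\[
f_0(s,t)=2\sigma(s)-3\sigma(-s)+\tfrac12\sigma(t)
\]
has minimal norm. We show that it does not.

If $\|a\|_1\le1$, then $x\mapsto\sigma(a\cdot(x,1))$ is a kernel section, so its
norm is at most $1$. For $x\in[-1,1]^2$, both hidden activations lie in
$[0,\|\theta\|]$. Consequently,
\begin{equation}
\label{eq:osc}
\|k(x,\cdot)-k(\tilde x,\cdot)\|
\le\sup_\theta\frac{\|\theta\|^2}{\max\{1,\|\theta\|^3\}}=1
\qquad(x,\tilde x\in[-1,1]^2).
\end{equation}
Thus $\alpha=(1,-1,0)$ satisfies $\|w_\alpha\|\le1$, and every interpolant has
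norm at least $\alpha\cdot y=5$. The expansion
\[
f(s,t)=2\sigma\bigl(\tfrac34s+\tfrac14\bigr)-3\sigma(-s)
\]
interpolates and has norm at most $2+3$. It is therefore a solution, with
certificate $\alpha$. On the other hand, \eqref{eq:osc} gives
$\|f_0\|\ge f_0(1,1)-f_0(-1,0)=\tfrac{11}2>5$.

\section{Conclusions}
\label{sec:conc}

The representer theorem for special featured RKBSs follows from supporting two
seminorms: the interpolation cost at the labels, and the norm of the predual at
the resulting combination of features. The first step is finite-dimensional and
explicit. The second reduces to point evaluation for supremum norms, and in
general it cannot be replaced by a weaker principle. The criterion still requires
an upper bound for $\|w_\alpha\|$, and obtaining such bounds for larger
architectures is a natural next problem.

\end{document}
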